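# Optimal number of states in Markov chain approximations of drift-dominated jump processes, with application to the Hamilton–Jacobi–Bellman–Isaacs equation of river management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erlangization and monotone finite differences both replace a continuous system with a finite Markov chain. We study how accurate any such replacement can be. The target is a process on the $d$-dimensional torus with a nonzero Lipschitz drift and finite-variation jumps of activity at most $\alpha\in[0,1)$. The competitors are all time-homogeneous continuous-time chains with $N$ states, including chains with hidden phases and random outputs. Errors are measured on $C^s$ test functions, uniformly over a bounded time interval. No chain has an error of smaller order than $N^{-s/(d+1-\alpha)}$. The proof rests on an inequality of Aldous–Shepp type for many clocks sharing one state space. With sufficiently smooth coefficients, Erlang chains placed along the characteristics attain this order in two cases: for finite jump activity ($\alpha=0$) with $s=1,2$, and for nondegenerate stable-like jumps ($0<\alpha<1$) with every integer $s\ge1$. The construction yields monotone schemes with error bounds for Hamilton–Jacobi–Bellman–Isaacs (HJBI) equations with entropy penalization, Erlangized interventions, uncontrolled drift, and Lipschitz data. For a truncated and regularized sediment replenishment model, whose jumps are degenerate, the resulting exponent is $0.321$, against $0.25$ in the standard Cartesian estimate. No chain can exceed $0.357$ for its dynamics.

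## 1. Introduction

### 1.1 Finite-state models in environmental management

Many environmental systems move deterministically between sudden events. Yoshioka and Tsujimura [1] described a river by a discharge that recedes between self-exciting floods and a sediment storage that the flow washes away. They derived an HJBI equation for a manager who pays for each observation and distrusts the flood model.

Their computation uses two finite-state approximations. The waiting time between observations becomes a chain of exponential phases, and the river becomes a Markov chain on a Cartesian grid. The product of the two has more than a million states. They point out that many phases are expensive and that monotonicity restricts their scheme to first order, and they leave more accurate schemes as a topic for future work. This raises the question of how many states a Markov model really needs when its states may be arranged in any way.

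### 1.2 Erlangization

Erlang variables are the standard substitute for deterministic times [2, 3]. Aldous and Shepp [4] proved that an absorption time built from $n$ transient states has squared coefficient of variation at least $1/n$, with equality for the Erlang law. O'Cinneide [5] strengthened this to the convex order. The eigenvalue bound of Dmitriev and Dynkin [6] and the clock uncertainty relation [7] express related limitations.

These results concern a single clock. A multidimensional system has a continuum of trajectories, which might share states. Its noise might also conceal timing errors. Moreover, weak convergence controls one-time marginals, which say little about the variance of an absorption time.

### 1.3 Monotone schemes

A linear monotone discretization in space is the generator of a Markov chain [8]. For transport on a uniform grid of width $h$, its order is at most one [9], and the familiar error for Lipschitz data is $h^{1/2}$ [10, 11].

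For nonlocal Isaacs equations of order below one, Biswas, Chowdhury, and Jakobsen [12] also obtained $h^{1/2}$, which is $N^{-1/(2d)}$ in terms of the number of vertices. Chowdhury and Jakobsen [13] obtained sharper estimates, mainly for Bellman equations without drift. High accuracy and positivity are known to be compatible in some jump problems. Examples are the spectral weights for the one-dimensional fractional Laplacian of order at most one [14] and Tankov's moment-matching approximation of small jumps [15]. To the best of our knowledge, the optimal error over all finite state spaces has not been determined in the presence of a drift.

### 1.4 Objectives and contributions

We consider processes on a torus with a nonzero Lipschitz drift and jump activity at most $\alpha<1$. The contributions are as follows.

**(i) An inequality for many clocks:** A chain whose marginals represent $J$ distinguishable clocks, each accurate to one time unit at times of order $m$, has at least a constant times $Jm^2$ states.

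**(ii) A lower bound for all chains:** The error on $C^s$ test functions, taken uniformly in time, is at least of order $N^{-s/(d+1-\alpha)}$. With constant coefficients, a signed linear model achieves $N^{-s/d}$. Positivity therefore costs $1-\alpha$ additional dimensions.

**(iii) Matching schemes:** With sufficiently smooth coefficients, the bound is attained for finite activity when $s\le2$, and for nondegenerate stable-like jumps for all $s$. In the second case, monotone schemes have arbitrarily high order although the drift is the leading term of the generator. For degenerate jumps of infinite activity, our upper and lower bounds do not match.

**(iv) Application:** The schemes solve the finite-horizon version of the HJBI equation of [1], posed on a torus with Lipschitz data, at their rates for $s=1$. The same rates hold for the effective Hamiltonian if a Lipschitz potential exists.

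All proofs are in **Appendix A**.

## 2. Mathematical model

### 2.1 System dynamics

Set $\mathbb T=\mathbb R^d/\mathbb Z^d$ and fix $T>0$. The process $X$ has the generator

$$
\mathcal L\varphi(x)=v(x)\cdot\nabla\varphi(x)+\int\big(\varphi(x+z)-\varphi(x)\big)\kappa(x,z)\,\nu(\mathrm dz). \tag{1}
$$

Here $\nu$ is a measure on $[-1,1]^d\setminus\{0\}$, and $\kappa$ is a Borel function with $0\le\kappa\le\Lambda$. The dependence of $\kappa$ on $x$ allows self-excitation. We use three conditions.

- **(A$_\alpha$)** $\int\min\{|z|/r,1\}\,\nu(\mathrm dz)\le\Lambda r^{-\alpha}$ for $0<r\le1$, where $\alpha\in[0,1)$.
- **(R$_m$)** $v$ and $\kappa(\cdot,z)$ are bounded by $\Lambda$ in $W^{m,\infty}(\mathbb T)$, uniformly in $z$.
- **(N$_\alpha$)** $0<\alpha<1$, $\kappa\ge1/\Lambda$, and $\nu(\mathrm dz)=\chi_\Gamma(z)|z|^{-d-\alpha}\mathrm dz$. The set $\Gamma$ is a nonempty union of some of the $2^d$ unit cubes of $[-1,1]^d$ that have a vertex at the origin.

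Conditions (A$_\alpha$) and (R$_1$) are assumed throughout. Condition (A$_0$) means that $\nu$ is finite, and it allows $\nu=0$. Condition (N$_\alpha$) is the nondegenerate case, and it allows one-sided jumps.

The martingale problem for $\mathcal L$ has a solution by the positive maximum principle [16, Chapter 4]. **Appendix A.5** shows that its marginals are unique and that its semigroup $P_t$ is bounded on Lipschitz functions, uniformly for $t\le T$.

Positive constants $c,C$ may depend on the coefficients, $T$, and $s$, but never on the number of states. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants.

### 2.2 Finite-state models

An *$N$-state model* consists of:

- an $N\times N$ Markov generator $G$;
- an output law $R(i,\cdot)$ on $\mathbb T$ for each state $i$;
- a nonempty set $\mathcal X\subset\mathbb T$ of initial points, with an initial law $\mu_x$ on the states for each $x\in\mathcal X$.

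For an integer $s\ge1$, its error is

$$
\mathrm{Er}_s=\sup_{x\in\mathcal X,\ 0\le t\le T,\ \|\varphi\|_{C^s}\le1}\big|\mu_xe^{tG}R\varphi-P_t\varphi(x)\big|+\Big(\sup_{y\in\mathbb T}\operatorname{dist}(y,\mathcal X)\Big)^s. \tag{2}
$$

The last term is the order of the error in recovering a $C^s$ function from its values on $\mathcal X$. It vanishes if $\mathcal X=\mathbb T$. For $s=1$, the first term is equivalent to the Wasserstein distance between the marginals. Let $e_s(N)$ be the infimum of $\mathrm{Er}_s$ over all models with at most $N$ states.

***Remark 1*** This class contains linear monotone semi-discrete schemes on arbitrary meshes, their products with Erlang phases, and hidden Markov models. No consistency, locality, or bound on the rates is imposed. Time-dependent rates and deterministic time steps are excluded, since they supply an exact clock for free.

## 3. Mathematical analysis

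### 3.1 Optimal accuracy

Set $d_\alpha=d+1-\alpha$. Our main result is the following.

***Proposition 1***

*Assume $v\not\equiv0$.*

*(i) If $s\in\{1,2\}$ and (R$_s$) holds, then*

$$
cN^{-s/d_\alpha}\le e_s(N)\le CN^{-(1-\alpha/2)s/d_\alpha}. \tag{3}
$$

*In particular, $e_s(N)\asymp N^{-s/(d+1)}$ if $\nu$ is finite.*

*(ii) If $s\ge1$ is any integer and (N$_\alpha$) and (R$_{s+1}$) hold, then*

$$
e_s(N)\asymp N^{-s/(d+1-\alpha)}. \tag{4}
$$

*(iii) If $\nu=0$, then $e_s(N)\ge c/N$ for every $s$.*

Part (iii) extends Godunov's barrier to arbitrary state spaces. Part (ii) shows that nondegenerate small jumps remove this barrier, however small $\alpha>0$ is. **Proposition 1** follows from **Propositions 3** and **6** below.

***Remark 2*** Suppose that $v$ and $\kappa$ do not depend on $x$. Then $P_t$ is a Fourier multiplier. Keeping $N$ modes with a Jackson kernel gives a signed linear model with error $O(N^{-s/d})$. The slower rates above are thus caused by positivity.

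### 3.2 Many clocks on one state space

***Proposition 2***

*Let $Y$ be a time-homogeneous continuous-time Markov chain with $N$ states. Each state emits a random label in $(\{1,\dots,J\}\times\mathbb R)\cup\{\partial\}$, with a law depending only on that state. Let $Z_t$ be the label emitted by $Y_t$, and let $m\ge240$. Assume that for each $a\in\{1,\dots,J\}$ there is an initial law under which*

$$
\mathbb P\big(Z_t\in\{a\}\times[t-1,t+1]\big)\ge\tfrac{19}{20},\qquad m\le t\le2m.
$$

*Then $N\ge Jm^2/28800$.*

The order $Jm^2$ is attained by $J$ separate Erlang chains. The hypothesis concerns only marginals, and the labels are unrestricted on an event of probability $1/20$. The variance inequality of [4] therefore does not apply directly. We instead estimate the quadratic variation of a bounded martingale along the loop-erased path [17] of the chain.

### 3.3 Lower bound

***Proposition 3***

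*If $v\not\equiv0$, then $e_s(N)\ge cN^{-s/d_\alpha}$ for every integer $s\ge1$. If also $\nu=0$, then $e_s(N)\ge c/N$.*

The exponent has a simple origin. For a time of order $r^\alpha$, the process stays within distance $r$ of its characteristic. There are about $r^{1-d-\alpha}$ disjoint tubes of this length and width. Each tube is a clock with $m\asymp r^{\alpha-1}$, so it needs about $r^{2\alpha-2}$ states. The product is $r^{-d_\alpha}$.

The proof of the first bound is local. It uses the coefficients, the initial points, and the test functions only near one point where $v\neq0$.

## 4. Numerical scheme

### 4.1 Computational mesh

Aligning a mesh with characteristics is a classical device. We need a version whose size can be counted for any Lipschitz field, including fields with stagnation points.

Fix integers $K,n_0\ge1$. For a small $\delta$ with $1/\delta\in\mathbb N$, set

$$
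\Delta=\delta/K,\qquad D=\delta^{2-\alpha},\qquad I_\delta=[-\delta,\delta]^d,\qquad v_\delta(x)=v(x)+\int_{I_\delta}z\,\kappa(x,z)\,\nu(\mathrm dz).
$$

Since $\alpha<1$, we may assume $2D\le\Delta$. The fields $v_\delta$ are bounded and Lipschitz uniformly in $\delta$. Let $\vartheta_t$ be the flow of $v_\delta$.

***Proposition 4***

*There is $\tau>0$, independent of $\delta,K,n_0$, with the following property. For small $\delta$, there are a finite set $\mathcal Y\subset\mathbb T$ and integers $n_y\ge n_0$ for $y\in\mathcal Y$ such that, with $h_y=\tau/n_y$, the vertices*

$$
(y,j),\quad 0\le j\le3n_y,\qquad\text{placed at}\quad x_{y,j}=\vartheta_{jh_y-\tau}(y),
$$

*satisfy (a)–(c).*

*(a) Their number is at most $C\delta^{-d_\alpha}$, where $C$ depends on $K,n_0$.*

*(b) For $x=x_{y,j}$ and $x^+=\vartheta_{h_y}(x)$, we have $|x^+-x|\le2D$ and*

$$
\Big|\frac{x^+-x}{h_y}-v_\delta(x)\Big|+\frac{|x^+-x|^2}{h_y}\le CD,
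$$

*where $C$ is independent of $K,n_0$.*

*(c) Every point of $\mathbb T$ is within $5\Delta$ of a vertex with $j\le2n_y$.*

We call the vertices in (c) *entry vertices*. Any point $x$ has an entry vertex within $C\Delta$ in each of the $2^d$ open orthants centered at $x$, so $x$ lies in their convex hull. We fix a Borel choice of probability weights $\Pi(x,\cdot)$ on these vertices with barycenter $x$. Then

$$
|\Pi\varphi(x)-\varphi(x)|\le C\min\{\Delta\|\nabla\varphi\|_\infty,\ \Delta^2\|\nabla^2\varphi\|_\infty\}. \tag{5}
$$

### 4.2 Basic discretization

At a vertex $x=x_{y,j}$, define $\ell_x$ by the identity

$$
\mathcal L\varphi(x)=\frac{\varphi(x^+)-\varphi(x)}{h_y}+\int_{z\notin I_\delta}\big(\varphi(x+z)-\varphi(x)\big)\kappa(x,z)\,\nu(\mathrm dz)+\ell_x(\varphi). \tag{6}
$$

Explicitly,

$$
\ell_x(\varphi)=\int_{I_\delta}\big(\varphi(x+z)-\varphi(x)-z\cdot\nabla\varphi(x)\big)\kappa\,\mathrm d\nu+v_\delta(x)\cdot\nabla\varphi(x)-\frac{\varphi(x^+)-\varphi(x)}{h_y}.
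$$

Condition (A$_\alpha$) gives $\int_{I_\delta}|z|^2\mathrm d\nu\le CD$ and $\nu(\mathbb R^d\setminus I_\delta)\le\Lambda\delta^{-\alpha}$. By **Proposition 4**(b),

$$
|\ell_x(\varphi)|\le CD\Big(|\nabla\varphi(x)|+\sup_{x+I_\delta}|\nabla^2\varphi|\Big). \tag{7}
$$

The *basic scheme* uses $K=n_0=1$ and has three kinds of transition.

- **Advance.** If $j<3n_y$, move to $(y,j+1)$ at rate $1/h_y$.
- **Exit.** If $j=3n_y$, move at rate $1/h_y$ to a vertex drawn from $\Pi(x^+,\cdot)$.
- **Jump.** For $z\notin I_\delta$, move at rate $\kappa(x,z)\nu(\mathrm dz)$ to a vertex drawn from $\Pi(x+z,\cdot)$.

The advances form an Erlang chain on each characteristic. Every vertex outputs its own position. The set $\mathcal X$ consists of the positions of the entry vertices, and $\mu_x$ is the unit mass at such a vertex.

### 4.3 High-order discretization

Assume (N$_\alpha$) and set $p=s+1$. We change the jump rates so that they also reproduce the defect $\ell_x$. The tool is a perturbed form of the classical existence theorem for positive cubature [18].

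***Proposition 5***

*For given $d,p,\Lambda_1$, there is an integer $K$ with the following property. Let $B$ be a cube of side $\sigma$, and let $\mu$ be a measure on $B$ whose positive density varies by a factor of at most $\Lambda_1$. Let $\mathcal N\subset\mathbb R^d$ be locally finite and within $5\sigma/K$ of every point. Let $\ell$ be a linear functional on polynomials of degree less than $p$ with*

$$
|\ell(P)|\le K^{-1}\mu(B)\sup_B|P|.
$$

*Then there are $w_z\ge0$, $z\in\mathcal N\cap B$, such that $\sum_zw_zP(z)=\int_BP\,\mathrm d\mu+\ell(P)$ for all these polynomials.*

Partition $\Gamma\setminus I_\delta$ into lattice cubes of side $\delta$. For an integer $K'$ chosen below, merge the cubes that form one cube $B_*\subset\Gamma$, obtained from $K'\delta[1,2]^d$ by coordinate reflections. On every resulting cube, the density of $\mu=\kappa(x,\cdot)\nu$ varies by a factor $\Lambda_1$ depending only on $d,\alpha,\Lambda$. Take $K$ from **Proposition 5**, and take $n_0=\lceil1+s/\alpha\rceil$.

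For a polynomial $P$ of degree less than $p$ in the displacement from $x$, (7) and equivalence of norms give

$$
|\ell_x(P)|\le CD(K'\delta)^{-2}\sup_{B_*}|P|\le C(K')^{\alpha-2}\mu(B_*)\sup_{B_*}|P|,
$$

with $C$ independent of $K'$. Fix $K'$ so that $C(K')^{\alpha-2}\le1/K$.

Let $\mathcal N$ be the periodic set of displacements from $x$ to the entry vertices. Apply **Proposition 5** with $\ell=\ell_x$ on $B_*$ and with $\ell=0$ on the other cubes. The *high-order scheme* uses the resulting weights as its jump rates and keeps the advances and exits. Since $\ell_x(1)=0$, the weights preserve the mass of each cube. The total jump rate is therefore $\asymp\delta^{-\alpha}$.

### 4.4 Error estimates

***Proposition 6***

*Both schemes have at most $C\delta^{-d_\alpha}$ states.*

*(i) For $s\in\{1,2\}$ and under (R$_s$), the basic scheme has $\mathrm{Er}_s\le C\delta^{(1-\alpha/2)s}$.*

*(ii) For $s\ge1$ and under (N$_\alpha$) and (R$_{s+1}$), the high-order scheme has $\mathrm{Er}_s\le C\delta^s$.*

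*For $s=1$, both estimates hold from every initial vertex.*

***Remark 3*** These estimates count unknowns, not arithmetic operations. The jump part of $G$ has many nonzero entries, and the constants $K,K'$ have not been optimized.

## 5. Application

### 5.1 HJBI equation

Let $\psi,W>0$ and $o\ge0$, and let $l\in\{1,\dots,\bar L\}$ be the observation phase. An intervention $\eta$ moves $x$ to $g_\eta(x)$ at cost $C_\eta$. The maps $g_\eta$ are uniformly Lipschitz, and the costs are nonnegative and bounded. Following [1], set

$$
\mathbb M\Phi(x,l)=\frac1W\Phi(x,l)-\frac1W\begin{cases}\Phi(x,l-1)&(l\ge2),\\ \inf_{l',\eta}\{\Phi(g_\eta(x),l')+o+C_\eta\}&(l=1).\end{cases}
$$

For Lipschitz $f$ and $\Phi_0$, the finite-horizon HJBI equation is

$$
\partial_t\Phi=v\cdot\nabla\Phi+\frac1\psi\int\big(e^{\psi(\Phi(x+z)-\Phi(x))}-1\big)\kappa\,\mathrm d\nu+f-\mathbb M\Phi,\qquad\Phi(0)=\Phi_0. \tag{8}
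$$

The exponential term is the result of maximizing over entropy-penalized distortions of the jump kernel. A *mild solution* is a bounded continuous $\Phi$ for which $U=e^{\psi\Phi}$ satisfies

$$
U(t)=P_tU(0)+\int_0^tP_{t-r}\big[\psi U(f-\mathbb M\Phi)\big](r)\,\mathrm dr.
$$

For a chain with vertices $x_i$, we use the monotone scheme

$$
\frac{\mathrm d\Phi^N_{i,l}}{\mathrm dt}=\frac1\psi\sum_{j\ne i}G_{ij}\big(e^{\psi(\Phi^N_{j,l}-\Phi^N_{i,l})}-1\big)+f(x_i)-\mathbb M^N\Phi^N_{i,l},\qquad\Phi^N_{i,l}(0)=\Phi_0(x_i,l). \tag{9}
$$

In $\mathbb M^N$, each point $g_\eta(x_i)$ is replaced by a nearest vertex.

***Proposition 7***

*Use the basic scheme and set $\beta=(1-\alpha/2)/d_\alpha$. Alternatively, assume (N$_\alpha$) and (R$_2$), use the high-order scheme with $s=1$, and set $\beta=1/d_\alpha$. Let $N$ be the number of vertices.*

*(i) Equation (8) has a unique mild solution. It is Lipschitz in $x$, and*

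$$
\max_{i,l,\,t\le T}|\Phi^N_{i,l}(t)-\Phi(t,x_i,l)|\le CN^{-\beta}.
$$

*(ii) Suppose that $\bar\Phi+Ht$ is a mild solution with $\bar\Phi$ Lipschitz, and that $\bar\Phi^N+H^Nt$ solves the differential equation in (9). Then $|H^N-H|\le CN^{-\beta}$, with $C$ depending also on $\bar\Phi$.*

If $\bar L=1$, $f=0$, and the only intervention is to do nothing, then $\Phi=\psi^{-1}\ln P_te^{\psi\Phi_0}+ot/W$. **Proposition 3** thus applies to every scheme of the form (9) whose generator is independent of $\Phi_0$. When $v\not\equiv0$, the exponent in (i) is optimal for this class of equations, in the sense of (2), in both the finite-activity and the nondegenerate cases. We claim no lower bound for the computation of $H$ alone.

### 5.2 Sediment replenishment

In [1], the state consists of the discharge $Q$ and the storage $S$. The drift is $(-\rho(Q-\underline Q),-F(Q,S))$. Only $Q$ jumps, with intensity $(Q+A)az^{-1-\alpha}e^{-bz}\mathrm dz$, and the identified exponent is $\alpha=0.201$.

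Near an interior point with $Q>\underline Q$, the transport formula of [1] gives a nonzero Lipschitz drift, and the jump kernel satisfies (A$_\alpha$). The local lower bound therefore applies to this model without modification.

The upper bounds require two modifications. First, we multiply the intensity by a smooth cutoff of $Q+z$ that vanishes above a maximal discharge $\bar Q$. Second, we take $F$ and $f$ Lipschitz, with $F(Q,0)=0$. The rectangle $[\underline Q,\bar Q]\times[0,\bar S]$ is then invariant. After rescaling it and extending the data periodically, **Propositions 6** and **7** apply with $d=2$. **Table 1** compares the exponents.

**Table 1.** Exponents $\gamma$ in the error $N^{-\gamma}$ for the river dynamics with $\alpha=0.201$.

| | Lipschitz data | $C^2$ data and coefficients |
|---|---|---|
| Standard Cartesian rates $h^{1/2}$ and $h$ | 0.250 | 0.500 |
| Basic scheme | 0.321 | 0.643 |
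| Limit for every Markov chain | 0.357 | 0.715 |

The jumps in this model are degenerate and of infinite activity, so a gap remains between the last two rows. For compound Poisson floods, the gap closes at the exponents $1/3$ and $2/3$.

***Remark 4*** An exact periodic observation clock can be added as a third coordinate moving at unit speed. For finite activity and Lipschitz data, the optimal error for this enlarged process is of order $N^{-1/4}$. A product of $n$ Erlang phases and an $n\times n$ grid has the standard error $n^{-1/2}=N^{-1/6}$. The saving arises because one chain of phases times both the transport and the observations.

## 6. Conclusions

We determined the optimal order of finite-state Markov approximation for two classes of drift-dominated processes on the torus, under the stated regularity conditions. It is $N^{-s/(d+1)}$ for finite jump activity and $s\le2$, and $N^{-s/(d+1-\alpha)}$ for nondegenerate stable-like jumps and every integer $s\geq1$. In both classes, Erlang chains along characteristics are optimal up to a constant factor among all time-homogeneous chains.

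The exact exponent for degenerate jumps of infinite activity remains open. The upper bounds do not cover controlled drifts or the discontinuous coefficients used in the computations of [1]. The lower bound does not cover general nonlinear monotone schemes. The results are asymptotic, and the performance of the schemes on practical meshes has not been tested.

## Appendix A

### A.1 Proof of Proposition 2

Set $t_*=m/10$. For $0\le t\le t_*$, define

$$
p_a(t,i)=\frac1m\int_{m-t}^{2m-t}\mathbb P_i\big(Z_u\in\{a\}\times[u+t-1,u+t+1]\big)\,\mathrm du.
$$

Call a state $i$ *$(a,t)$-good* if $p_a(t,i)\ge9/10$.

If $a\ne a'$ or $|t-t'|>2$, the events in $p_a(t,i)$ and $p_{a'}(t',i)$ are disjoint for each $u$. Both integration ranges lie in $[0.9m,2m]$, so $p_a(t,i)+p_{a'}(t',i)\le1.1$. Hence

$$
\text{a state that is both }(a,t)\text{-good and }(a',t')\text{-good has }a=a'\text{ and }|t-t'|\le2. \tag{10}
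$$

Let $N_a$ be the number of states that are $(a,t)$-good for some $t$. By (10), $N\ge\sum_aN_a$. We fix $a$, use its initial law, and bound $N_a$.

By the Markov property, $p_a(t,Y_t)$ is the conditional expectation, given the path up to $t$, of

$$
\frac1m\int_m^{2m}\mathbb P\big(Z_u\in\{a\}\times[u-1,u+1]\mid Y_u\big)\,\mathrm du.
$$

It is thus a $[0,1]$-valued martingale with mean at least $19/20$. By Doob's inequality, the event $\mathcal E$ that $Y_t$ is $(a,t)$-good for all $t\le t_*$ has probability at least $1/2$.

Set $\xi((a,y),u)=\max\{-3,\min\{3,y-u\}\}$, and set $\xi=0$ for all other labels. Define

$$
F(t,i)=\frac1m\int_{m-t}^{2m-t}\mathbb E_i\,\xi(Z_u,u+t)\,\mathrm du.
$$

For the same reason as above, $M_t=F(t,Y_t)$ is a martingale. Since $|M_t|\le3$,

$$
\mathbb E\sum_{t\le t_*}(M_t-M_{t-})^2\le9. \tag{11}
$$

Let $i$ be $(a,t)$-good, and let $0\le\sigma\le2$ with $t+\sigma\le t_*$. Replacing $t$ by $t+\sigma$ never increases $\xi(Z_u,u+t)$. On the event in the definition of $p_a(t,i)$, it decreases $\xi$ by exactly $\sigma$. Moving the integration limits contributes at most $6\sigma/m$. Therefore

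$$
F(t+\sigma,i)-F(t,i)\le-\tfrac9{10}\sigma+\tfrac6m\sigma\le-\tfrac12\sigma. \tag{12}
$$

We now erase the loops of the path on $\mathcal E$. Set $t_0=0$ and, recursively,

$$
i_k=Y_{t_k},\qquad t_{k+1}=\sup\{t\le t_*:Y_t=i_k\},
$$

until $t_{n+1}=t_*$. Almost surely there is no jump at $t_*$. The states $i_0,\dots,i_n$ are distinct, so $n<N_a$. By (10), $t_{k+1}-t_k\le2$. At each $t_k$ with $1\le k\le n$, the chain jumps from $i_{k-1}$ to $i_k$. Hence

$$
M_{t_*}-M_0=\sum_{k=0}^n\big(F(t_{k+1},i_k)-F(t_k,i_k)\big)+\sum_{k=1}^n(M_{t_k}-M_{t_k-}).
$$

By (12), the last sum is at least $t_*/2-6\ge t_*/4$. The Cauchy–Schwarz inequality shows that the sum of squared jumps is at least $t_*^2/(16N_a)$ on $\mathcal E$. This is a pathwise bound, so the $t_k$ need not be stopping times. With (11), we obtain $N_a\ge t_*^2/288=m^2/28800$. ∎

### A.2 Proof of Proposition 3

Consider a model with $\mathrm{Er}_s\le\varepsilon$. It suffices to treat small $\varepsilon>0$. Let $\theta_t$ be the flow of $v$, and choose $x_0$ with $v(x_0)\ne0$.

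**Step 1: the model follows the flow.** Take a smooth $\zeta$ supported in the unit ball, with $0\le\zeta\le1$ and $\zeta(0)=1$. For $x$ near $x_0$ and small $r$, set $\varphi_t(y)=\zeta((y-\theta_tx)/r)$.

On the support of $\varphi_t$, we have $|(\partial_t+v\cdot\nabla)\varphi_t|\le C$ because $v$ is Lipschitz. The jump term there is bounded by $Cr^{-\alpha}$, by (A$_\alpha$). Outside the support, $(\partial_t+\mathcal L)\varphi_t\ge0$. Dynkin's formula gives $P_t\varphi_t(x)\ge1-Ctr^{-\alpha}$.

We also have $\|\varphi_t\|_{C^s}\le Cr^{-s}$. Choose $r=C_1\varepsilon^{1/s}$ and $t_r=c_1r^\alpha\le T$, with $C_1\ge2$ large and $c_1$ small. For $x\in\mathcal X$ near $x_0$, we then have

$$
\mathbb P_{\mu_x}\big(\text{the output at time }t\text{ is within }r\text{ of }\theta_tx\big)\ge\tfrac{19}{20},\qquad0\le t\le t_r. \tag{13}
$$

**Step 2: disjoint tracks.** Let $\Sigma$ be a small $(d-1)$-dimensional disc through $x_0$, orthogonal to $v(x_0)$. If $\Sigma$ and $\sigma_0>0$ are small, the map $(\sigma,y)\mapsto\theta_\sigma y$ on $[0,\sigma_0]\times\Sigma$ differs from $y+\sigma v(x_0)$ by a map with a small Lipschitz constant. Thus, for some $c_0>0$,

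$$
|\theta_\sigma y-\theta_{\sigma'}y'|\ge c_0\big(|\sigma-\sigma'|+|y-y'|\big). \tag{14}
$$

Set $w=7r/c_0$. By decreasing $c_1$, we may assume $t_r\le\sigma_0/4$. Because $\alpha<1$, we also have $t_r\ge480w$ for small $\varepsilon$.

Choose a $w$-separated subset of $\Sigma$ with at least $cw^{1-d}$ points. For each of its points $y$ and each integer $0\le n\le\sigma_0/(4t_r)$, define the track

$$
\gamma_a(t)=\theta_{2nt_r+t}\,y,\qquad0\le t\le t_r,\qquad a=(y,n).
$$

There are $J\ge cw^{1-d}/t_r$ tracks. By (14), their closed $3r$-neighborhoods are disjoint.

Choose $x_a\in\mathcal X$ within $r$ of $\gamma_a(0)$. For small $c_1$, we have $|\theta_tx_a-\gamma_a(t)|\le2r$ on $[0,t_r]$. Give a point in the $3r$-neighborhood of track $a$ the label $(a,t'/w)$, where $t'$ is the first parameter at which the track is within $3r$ of that point. Give all other points the label $\partial$. If a point is within $3r$ of $\gamma_a(t)$, then (14) gives $|t-t'|\le w$.

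**Step 3: counting.** Measure time in units of $w$. By (13), **Proposition 2** applies with $m=t_r/(2w)$, and hence

$$
N\ge c\,\frac{w^{1-d}}{t_r}\Big(\frac{t_r}{w}\Big)^2\ge c\,r^{-d_\alpha}\ge c\,\varepsilon^{-d_\alpha/s}.
$$

Finally, let $\nu=0$. Take one $x\in\mathcal X$ near $x_0$ and test with $y\mapsto\sum_k\sin^2\big(\pi(y-\theta_tx)_k\big)$. This function has a bounded $C^s$ norm and vanishes at $X_t=\theta_tx$. Markov's inequality gives (13) with $r=C\sqrt\varepsilon$ on a time interval of fixed length. **Proposition 2**, applied to this single track, gives $N\ge c/\varepsilon$. ∎

### A.3 Proof of Proposition 4

Let $\Lambda'\ge1$ bound both the size and the Lipschitz constant of $v_\delta$, and set $\tau=1/(100\Lambda')$. Gronwall's inequality gives

$$
|v_\delta(\vartheta_ty)-v_\delta(y)|\le\tfrac12|v_\delta(y)|,\qquad|t|\le3\tau. \tag{15}
$$

Let $\mathcal T(y)$ be the open $\Delta$-neighborhood of $\{\vartheta_ty:0\le t\le\tau\}$. This arc is too short to wind around the torus, and its diameter is at least $\tau|v_\delta(y)|/2$. Thus $\mathcal T(y)$ has volume at least $c\Delta^{d-1}(\Delta+\tau|v_\delta(y)|)$.

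Choose $\mathcal Y$ maximal among the sets whose tubes are pairwise disjoint. It is finite, and

$$
\sum_{y\in\mathcal Y}\big(\Delta+\tau|v_\delta(y)|\big)\le C\Delta^{1-d}.
$$

Set $n_y=\max\{n_0,\lceil\tau|v_\delta(y)|/D\rceil\}$. Since $D\le\Delta$, the number of vertices is at most $C\Delta^{1-d}/D$, which proves (a). We have $h_y|v_\delta(y)|\le D$, so (15) and Lipschitz continuity prove (b).

By maximality, every $x$ satisfies $|\vartheta_tx-\vartheta_{t'}y|<2\Delta$ for some $y\in\mathcal Y$ and $t,t'\in[0,\tau]$. Flowing backward gives $|x-\vartheta_{t'-t}y|\le3\Delta$. Since $|t'-t|\le\tau$, the point $\vartheta_{t'-t}y$ is within $2D\le\Delta$ of an entry vertex. This proves (c). ∎

### A.4 Proof of Proposition 5

By Farkas' lemma, it suffices to show that $\int_BP\,\mathrm d\mu+\ell(P)\ge0$ whenever $P\ge0$ on $\mathcal N\cap B$. Normalize $\sup_B|P|=1$.

For large $K$, every point of $B$ is within $C\sigma/K$ of $\mathcal N\cap B$. Equivalence of norms on polynomials gives $|\nabla P|\le C/\sigma$ on $B$ and $\int_B|P|\,\mathrm d\mu\ge c\mu(B)/\Lambda_1$. In particular, $P\ge-C/K$ on $B$. Hence

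$$
\int_BP\,\mathrm d\mu+\ell(P)\ge\mu(B)\Big(\frac c{\Lambda_1}-\frac{2C+1}K\Big).
$$

The right-hand side is positive for large $K$. ∎

### A.5 Proof of Proposition 6

**Step 1: a smooth reference problem.** Let $\tilde{\mathcal L}$ be obtained from $\mathcal L$ by deleting the jumps with $|z|\le r_0$ and mollifying $v$ and $\kappa$ in $x$ with a nonnegative even kernel. Its jump part is bounded on every $C^m(\mathbb T)$. For smooth $\tilde\varphi$, Duhamel iteration along the flow therefore gives a smooth solution of

$$
\partial_tu=\tilde{\mathcal L}u,\qquad u(0)=\tilde\varphi.
$$

Set $M_j(t)=\max_{|\gamma|=j}\|\partial^\gamma u(t)\|_\infty$. Let $a_j$ bound the $j$th $x$-derivatives of the mollified coefficients. Leibniz' rule and $\int|z|\,\mathrm d\nu<\infty$ give

$$
|(\partial_t-\tilde{\mathcal L})\partial^\gamma u|\le C\sum_{k=1}^ja_{j-k+1}M_k,\qquad|\gamma|=j\ge1, \tag{16}
$$

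uniformly in $r_0$.

Let $\Xi$ be either $X$ or the chain, and let $\mathcal A$ be its generator. Functions are evaluated at the positions of the vertices. Dynkin's formula reads

$$
\mathbb E\tilde\varphi(\Xi_t)-u(t,\Xi_0)=\mathbb E\int_0^t(\mathcal A-\tilde{\mathcal L})u(t-r,\Xi_r)\,\mathrm dr. \tag{17}
$$

Let $q$ denote the exit rate, which is $1/h_y$ at $(y,3n_y)$ and zero elsewhere. Then $E_T=\mathbb E\int_0^Tq(\Xi_r)\,\mathrm dr$ is the expected number of exits. Below, $\|\varphi\|_{C^s}\le1$.

**Step 2: the basic scheme.** Set $\varepsilon=\sqrt D$, and mollify both $\varphi$ and the coefficients at scale $\varepsilon$. For $s\in\{1,2\}$ and sufficiently small $r_0$,

$$
\|\varphi-\tilde\varphi\|_\infty\le C\varepsilon^s,\qquad|(\mathcal L-\tilde{\mathcal L})u|\le C\varepsilon^sM_1.
$$

Also, $a_1+M_1(0)\le C$ and $a_2+M_2(0)\le C\varepsilon^{s-2}$. The maximum principle, (16), and Gronwall's inequality give $M_1\le C$ and $M_2\le C\varepsilon^{s-2}$ on $[0,T]$.

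By (17), $|\mathbb E_x\varphi(X_t)-u(t,x)|\le C\varepsilon^s$ for every solution of the martingale problem. Taking $s=1$ and $\varepsilon\to0$ proves the uniqueness and the Lipschitz bound stated in **Section 2.1**.

For the chain, (5)–(7) give

$$
|(G-\mathcal L)u|\le CD(M_1+M_2)+C\delta^2qM_2. \tag{18}
$$

To bound $E_T$, use $V(y,j)=j/(3n_y)\in[0,1]$. Advances contribute at most $1/(3\tau)$ to $GV$, and jumps contribute at most $C\delta^{-\alpha}$. Each exit decreases $V$ by at least $1/3$. Thus $GV\le C\delta^{-\alpha}-q/3$, and $E_T\le C\delta^{-\alpha}$ from every initial vertex.

Substituting (18) into (17) gives an error of at most $C(\varepsilon^s+D\varepsilon^{s-2})\le C\varepsilon^s$. The last term of (2) is at most $(5\delta)^s\le C\varepsilon^s$. This proves (i).

**Step 3: consistency of the high-order scheme.** On a cube $B\ne B_*$, subtract the Taylor polynomial of $u(t,x+\cdot)$ of degree $p-1$ at a point of $B$. The cubature is exact on this polynomial and has mass $\mu(B)$, so its error is at most $C\mu(B)\delta^pM_p$.

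On $B_*$, subtract the Taylor polynomial at the origin. The remainder is at most $C\delta^pM_p$ on $B_*$. By (7), $\ell_x$ of the remainder is at most $CD\delta^{p-2}M_p$. Summing over the cubes and using (5) for the exits gives

$$
|(G-\mathcal L)u|\le C\delta^{p-\alpha}M_p+C\delta qM_1. \tag{19}
$$

The total jump rate is at least $\lambda=c\delta^{-\alpha}$. From an entry vertex, an exit before the next jump requires at least $n_y$ consecutive advances. Its probability is at most

$$
(1+\tau\lambda/n_y)^{-n_y}\le(1+\tau\lambda/n_0)^{-n_0}=:\pi\le C\delta^{\alpha n_0}.
$$

Every jump and every exit leads to an entry vertex. For a start at an entry vertex, the strong Markov property therefore gives $E_T\le\pi(1+CT\delta^{-\alpha}+E_T)$. Hence

$$
E_T\le C\delta^{\alpha(n_0-1)}\le C\delta^s. \tag{20}
$$

A start at any other vertex adds at most one exit, and then $E_T\le C$.

**Step 4: smoothing.** Mollify the coefficients at scale $r_0$, which will tend to zero with $\delta$ fixed. Then $a_j\le C$ for $j\le p$, and $|(\mathcal L-\tilde{\mathcal L})u|\le o(1)M_1$. Mollify $\varphi$ at scale $\delta$, using a kernel whose moments of orders $1,\dots,s$ vanish. Then $\|\varphi-\tilde\varphi\|_\infty\le C\delta^s$. By (16),

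$$
M_j\le C\quad(1\le j\le s),\qquad M_p\le C/\delta\qquad\text{on }[0,T].
$$

We improve the last bound by the nonlinear maximum principle argument of Constantin and Vicol [19]. Suppose that $\omega=\pm\partial^\gamma u(t,\cdot)$, with $|\gamma|=p$, takes the value $M_p(t)$ at $x$. Then $\nabla\omega(x)=0$, and $\omega$ is a first derivative of a function bounded by $M_s\le C$.

Let $\varrho$ be a smooth probability density supported in the reflected copy of $[1,2]^d$ used for $B_*$, and set $\varrho_r(z)=r^{-d}\varrho(z/r)$. For $r_0\le r\le1/2$, condition (N$_\alpha$) and one integration by parts give

$$
-\tilde{\mathcal L}\omega(x)\ge cr^{-\alpha}\int\big(M_p-\omega(x+z)\big)\varrho_r(z)\,\mathrm dz\ge cr^{-\alpha}\big(M_p-C_2/r\big).
$$

If $M_p\ge4C_2$, take $r=2C_2/M_p$. This exceeds $r_0$ for small $r_0$, because $M_p\le C/\delta$. The function $M_p$ is Lipschitz in time. With (16), it satisfies

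$$
M_p'\le C(1+M_p)-cM_p^{1+\alpha}\quad\text{a.e.}
$$

After enlarging $C$, this holds also when $M_p<4C_2$. Comparison with a large multiple of $t^{-1/\alpha}$ gives $M_p(t)\le C\min\{\delta^{-1},t^{-1/\alpha}\}$. Since $\alpha<1$,

$$
\int_0^TM_p(t)\,\mathrm dt\le C\delta^{\alpha-1}. \tag{21}
$$

Insert (19)–(21) into (17), for both $X$ and the chain, and let $r_0\to0$. The error is at most

$$
C\big(\delta^s+\delta^{p-\alpha}\delta^{\alpha-1}+\delta E_T\big)\le C\delta^s.
$$

For $s=1$, the bound $E_T\le C$ suffices, so any initial vertex is allowed. The last term of (2) is at most $(5\Delta)^s$. This proves (ii). ∎

Choosing $\delta\asymp N^{-1/d_\alpha}$ gives the upper bounds of **Proposition 1** for large $N$. The remaining values of $N$ are covered by enlarging $C$. Together with **Proposition 3**, this proves **Proposition 1**. ∎

### A.6 Proof of Proposition 7

Let $\varepsilon=\delta^{1-\alpha/2}$ for the basic scheme and $\varepsilon=\delta$ for the high-order scheme. By **Proposition 4**(a), $\varepsilon\le CN^{-\beta}$. By **Proposition 6** and approximation, every Lipschitz $\varphi$ satisfies

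$$
\max_{i,\,t\le T}|e^{tG}\varphi(i)-P_t\varphi(x_i)|\le C\varepsilon\|\varphi\|_{W^{1,\infty}}. \tag{22}
$$

The maximum principle for (9) gives a solution on $[0,T]$ with

$$
|\Phi^N|\le B_0:=\|\Phi_0\|_\infty+T\big(\|f\|_\infty+(o+\sup\nolimits_\eta C_\eta)/W\big).
$$

Let $\hat U$ be the truncation of $U$ to $[e^{-\psi(B_0+1)},e^{\psi(B_0+1)}]$, and set

$$
\mathcal F[U]=\psi\hat U\big(f-\mathbb M(\psi^{-1}\ln\hat U)\big).
$$

This map is globally Lipschitz in the supremum norm, and $\|\mathcal F[U]\|_{W^{1,\infty}}\le C(1+\|U\|_{W^{1,\infty}})$. Picard iteration gives a unique solution of

$$
U(t)=P_te^{\psi\Phi_0}+\int_0^tP_{t-r}\mathcal F[U(r)]\,\mathrm dr,
$$

which is uniformly Lipschitz in $x$ on $[0,T]$.

The function $U^N=e^{\psi\Phi^N}$ satisfies the corresponding equation with $e^{tG}$ and the discrete map $\mathcal F^N$. Let $E(t)$ be the maximum of $|U^N(t)-U(t)|$ over the vertices and phases. Moving $g_\eta(x_i)$ to a nearest vertex displaces it by at most $5\Delta$, so

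$$
|\mathcal F^N[U^N]-\mathcal F[U]|\le C(E+\varepsilon)
$$

at the vertices. Subtract the two integral equations and use (22). This gives $E(t)\le C\varepsilon+C\int_0^tE(r)\,\mathrm dr$, and hence $E\le C\varepsilon$.

Letting $\delta\to0$ shows that $e^{-\psi B_0}\le U\le e^{\psi B_0}$. The truncation is therefore inactive, and $\Phi=\psi^{-1}\ln U$ is a mild solution. Any other mild solution is bounded, so the same argument with a wider truncation proves uniqueness. Taking logarithms proves (i).

For (ii), let $\mathcal S$ be the evolution map of (9) over time $T$. It preserves order and commutes with the addition of constants. Part (i), with $\Phi_0=\bar\Phi$, gives $|\mathcal S\bar\Phi-\bar\Phi-HT|\le C\varepsilon$ at the vertices. By iteration,

$$
|\mathcal S^n\bar\Phi-\bar\Phi-nHT|\le nC\varepsilon.
$$

Comparison with $\bar\Phi^N$ shows that $\mathcal S^n\bar\Phi-nH^NT$ is bounded in $n$. Dividing by $nT$ and letting $n\to\infty$ completes the proof. ∎
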